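# Approximation Schemes for Stochastic *p*-Robust Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic $p$-robust $P$-median problem asks for $P$ facilities of least expected cost whose relative regret is at most $p$ in every scenario. With unrestricted scenarios it is hard to approximate within any constant factor, even on a line. We show that it has approximation schemes, for any number of scenarios, when the scenarios vary in a bounded way. Distances must stay within a fixed factor of a nominal metric. That metric must either be doubling or come from a minor-free network with a fixed number of edge-length patterns. Demands must stay within a fixed factor of a nominal vector or, more generally, of a matrix of fixed rank.

Under these assumptions, the expected cost and the cost limits of all $|S|$ scenarios can be met within a factor $1+\epsilon$. This takes polynomial time with $O(\log|S|)$ extra facilities, or time $n^{O(\log|S|)}$ with none, where $n$ is the input size. Under Gap-ETH, both logarithms are optimal up to constant factors. The extra facilities also reduce to $\epsilon$ the duality gap that arises when the regret constraints are dualized. We obtain the same $n^{O(\log|S|)}$ bound for minimax regret, and for the fixed-charge problem if the metric is doubling or the fixed costs are equal.

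## 1. Introduction

Snyder and Daskin [25] proposed locating facilities so as to minimize expected cost, subject to a limit $p$ on the relative regret in each scenario. Scenarios may change both demands and distances. They applied this criterion to the $P$-median problem and the uncapacitated fixed-charge location problem, obtaining the $p$-SPMP and the $p$-SUFLP.

Their study leaves three related difficulties. For intermediate values of $p$, their algorithm often neither finds a solution nor proves that none exists. Their minimax-regret method therefore returns an interval that cannot be guaranteed to narrow in reasonable time. Finally, their relaxations weaken as $p$ decreases, and they ask why this happens and how it can be remedied.

A constant-factor approximation would not resolve these difficulties. The regrets of interest are often 5% to 30%, so the error must be a small fraction of the cost in every scenario at once. Known hardness results exclude such accuracy. However, they use extreme scenarios, in which demands switch on and off or edge lengths jump from zero to infinity. In this paper we ask what can be done when scenarios are perturbations of a common forecast.

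We make three contributions, under the geometric and demand assumptions summarized in the abstract and stated in Section 3.1. First, we give two approximation schemes for the $p$-SPMP in which both $P$ and the number of scenarios $|S|$ are part of the input (Theorem 1). One runs in polynomial time and opens $O(\log|S|)$ extra facilities. The other opens exactly $P$ facilities and runs in time $n^{O(\log|S|)}$. The second scheme is polynomial, with no assumption on demands, if $|S|$ is fixed or if $p=\infty$.

Second, we prove a matching lower bound (Theorem 2). Under Gap-ETH, no scheme running in time $n^{o(\log n)}$ can manage with $o(\log|S|)$ extra facilities. This holds even on a line with all demands between 1 and 2.

Third, we show that the polynomial scheme competes with every probability distribution over solutions. It follows that $O(\log|S|)$ extra facilities reduce the Lagrangian duality gap to $\epsilon$, and an example shows that this many can be necessary.

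Section 2 reviews earlier work. Sections 3 and 4 treat the $p$-SPMP and the $p$-SUFLP. Section 5 discusses infeasibility and the duality gap, Section 6 treats minimax regret, and Section 7 concludes.

## 2. Preliminaries and Literature Review

Weaver and Church [26] and Mirchandani, Oudjit, and Wong [23] gave Lagrangian methods for the expected-cost $P$-median problem with scenario-dependent distances. Regret constraints are treated in the book of Kouvelis and Yu [18]. Snyder and Daskin [25] combined the two and showed that feasibility is NP-complete with two scenarios.

For a single scenario, general metrics admit no ratio below $1+2/e$ under standard assumptions [16]. Local search is a polynomial-time approximation scheme in doubling metrics (Friggstad, Rezapour, and Salavatipour [12]) and in minor-free networks (Cohen-Addad, Klein, and Mathieu [7]).

When only demands vary, Anthony et al. [3] give a logarithmic approximation for the min-max problem. Makarychev and Vakilian [21] improve the ratio to $O(\log|S|/\log\log|S|)$. This order is optimal, even on a line, unless NP has subexponential algorithms [4]. Ghadiri, Singh, and Vempala [13] obtain constant ratios with $|S|$ extra facilities or for fixed $|S|$. The schemes of Abbasi et al. [2] achieve $1+\epsilon$ in doubling and planar metrics, in time exponential in $P$.

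The closest work on varying distances is that of Chakrabarty, Conroy, and Sarkar [6]. They show that three scenarios preclude any finite ratio, and that under randomized ETH this persists for reweightings of a grid. Their approximation schemes either are parameterized by $P$ and $|S|$, or require bounded treewidth, few scenarios, and a sum objective. They ask whether bounded change between metrics permits positive results. We answer this for bounded multiplicative change. We do not treat the edge-deletion model that they also suggest.

Our proofs build on several earlier ideas. The comparison of two solutions in Section 3.5 uses random scale bands and pairing as in [12], and uses separators and the omission of some optimal sites as in [7]. Exponential potentials are standard in min-max optimization [14]. Guessing balls that contain no optimal site is due to Li and Svensson [20]. Our demand parameter is a total sensitivity in the sense of [19]. The lower bound groups variables into blocks of square-root size, as in birthday repetition [1].

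We use three published results. A metric has *doubling dimension* at most $k$ if every ball can be covered by $2^k$ balls of half the radius.

**Fact 1** [15, 17]. *Let $d$ have bounded doubling dimension, or be the shortest-path metric of a graph excluding a fixed minor. There is a constant $\beta$ such that, for every $\Delta>0$, some random partition into sets of $d$-diameter at most $\Delta$ separates each pair $x,y$ with probability at most $\beta d(x,y)/\Delta$.*

Consider a totally ordered partition of the vertices of an edge-weighted graph. A part $Y$ is *weakly $R$-reachable* from a part $Y'$ if some path of length at most $R$ joins them and meets no part that precedes $Y$.

**Fact 2** [5, Theorem 1.7]. *Fix a minor. For every edge-weighted graph excluding it and every $\rho>0$, there is an ordered partition into parts that induce subgraphs of diameter at most $\rho$, with the following property. For all $R>\rho$, the number of parts weakly $R$-reachable from any part is bounded by a fixed polynomial in $R/\rho$.*

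A minor has *depth* $t$ if its branch sets have radius at most $t$.

**Fact 3** [24; see 9, Theorem 1]. *For all positive integers $l$ and $k$, an $N$-vertex graph has either a $K_k$ minor of depth $O(l\log N)$ or a $2/3$-balanced vertex separator of size $O(N/l+lk^2\log N)$.*

## 3. The *p*-SPMP

### 3.1. Notation

**Sets**

- $I$ = customers and $J$ = candidate sites, both contained in a finite set $V$
- $S$ = scenarios

**Parameters**

- $h_{is}\ge0$ = demand of customer $i$ in scenario $s$
- $d$ = nominal metric on $V$, and $d_s$ = metric on $V$ in scenario $s$
- $q_s$ = probability of scenario $s$
- $z_s^*>0$ = optimal cost with $P$ facilities in scenario $s$, an input as in [25]

The data are rational, and $n$ denotes the input size. For a function $g$ on sites, we write $g(X)=\min_{j\in X}g(j)$. We also write $x^+=\max\{x,0\}$.

We assume one of the following, for a constant $\kappa_0\ge1$.

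**(G)** *Geometric instances.* The metric $d$ has bounded doubling dimension, and $d\le d_s\le\kappa_0d$ for all $s$. Every scenario may have its own metric.

**(N)** *Network instances.* The metrics are shortest-path metrics, with positive edge lengths, of one connected graph on $V$ that excludes a fixed minor. Each edge's scenario length is between 1 and $\kappa_0$ times its nominal length. There are at most $T$ distinct length vectors, including the nominal one, where $T$ is a constant.

Under (G) put $\mathcal D=\{d\}$. Under (N) let $\mathcal D$ consist of $d$ and the scenario metrics.

**Definition 1.** *The* spread *of the demands is*
$$\sup_{u\ge0}\ \sum_{i\in I}\ \max_{s}\ \frac{h_{is}u_i}{\sum_{k\in I}h_{ks}u_k},\qquad\text{where }0/0=0.$$

**Lemma 1.** *If $x_{is}\le h_{is}\le\alpha x_{is}$ for a nonnegative matrix $x$ of rank $k$, then the spread is at most $\alpha k$.*

*Proof.* Fix $u$, and give the span of the vectors $(x_{is}u_i)_{i\in I}$ the $\ell_1$ norm. Choose a basis $v^1,v^2,\dots$ of unit vectors with largest absolute determinant. It has at most $k$ members. By Cramer's rule, every unit vector has coefficients in $[-1,1]$ in this basis. Hence the $i$th term in Definition 1 is at most $\alpha\sum_l|v^l_i|$. Now sum over $i$. □

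For example, demands within $\pm50\%$ of a forecast, the range used in the experiments of [25], have spread at most 3 for any number of scenarios. Arbitrary demands have spread at most $|S|$.

### 3.2. Formulation

For nonempty $X\subseteq J$, let
$$c_s(X)=\sum_{i\in I}h_{is}d_s(i,X),\qquad c_0(X)=\sum_{s\in S}q_sc_s(X).$$
We are given budgets $B_0\in(0,\infty)$ and $B_s\in(0,\infty]$. Put $S_0=\{0\}\cup\{s:B_s<\infty\}$ and $m=|S_0|+1$, so that $2\le m\le|S|+2$. A set $X$ *meets the budgets within $\alpha$* if $c_t(X)\le\alpha B_t$ for all $t\in S_0$. We omit "within $\alpha$" when $\alpha=1$.

The $p$-SPMP sets $B_s=(1+p)z_s^*$ and seeks the least $B_0$ for which some set of $P$ sites meets the budgets. A *lottery* is a probability distribution on sets of $P$ sites.

**Theorem 1.** *Fix $\epsilon>0$ and $\Lambda$. Assume (G) or (N), and assume that the scenarios with finite budgets have spread at most $\Lambda$. There are a constant $C$ and deterministic algorithms with the following guarantees.*

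*(a) If some lottery meets the budgets in expectation, the first algorithm finds at most $P+C\log m$ sites that meet them within $1+\epsilon$. It runs in polynomial time.*

*(b) If some set of $P$ sites meets the budgets, the second algorithm finds $P$ sites that meet them within $1+\epsilon$. It runs in time $n^{C\log m}$.*

Constants may depend on $\epsilon$, $\Lambda$, and the constants in (G) or (N), but on nothing else. If $p=\infty$, then $m=2$ and the spread assumption is vacuous. Part (b) is then a polynomial-time approximation scheme for the expected-cost problem of [23, 26] under (G) or (N).

The proof occupies Sections 3.4–3.6.

### 3.3. Complexity

The results of [16], [4], and [6] show that the geometric assumption, the bound on the spread, and the bound $\kappa_0$ cannot simply be dropped. Neither can the bound $T$ in (N). To see this, put one customer at the center of a star. Let the leaves be the sets and the scenarios be the elements of a maximum coverage instance. Give an edge length 1 if its set contains the element, and length 2 otherwise. By [10], the expected cost is NP-hard to approximate within any factor below $1+1/e$.

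We now show that the logarithms in Theorem 1 are also needed. We use Gap-ETH [8, 22] in its bounded-occurrence form. It asserts that, for some $\beta_0>0$ and $\Delta$, no $2^{o(M)}$-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates at least $\beta_0M$ clauses. Here $M$ is the number of clauses, and each variable occurs in at most $\Delta$ of them.

**Theorem 2.** *Assume Gap-ETH. There is an $\epsilon_0>0$ such that no $n^{o(\log n)}$-time algorithm distinguishes the following cases:*

- *some set of $P$ sites has regret at most $1/2$ in every scenario;*
- *every set of at most $P+\epsilon_0\log_2|S|$ sites has regret above $1/2+\epsilon_0$ in some scenario.*

*This holds when $I=J$ lies on a line, distances are the same in all scenarios, and all demands lie in $[1,2]$.*

*Proof.* We first arrange the formula in a square array. Color the variables with $2\Delta+1$ colors so that variables in a common clause differ. Cut the color classes into $O(\sqrt M)$ blocks of at most $\sqrt M$ variables, called *columns*. A clause shares a column with at most $3\Delta\sqrt M$ other clauses. Greedy coloring therefore divides the clauses into $O(\sqrt M)$ *rows* in which no two clauses share a column.

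Add empty rows and columns to obtain a $K\times K$ array, indexed by $\mathbb Z_K$, with $K=\Theta(\sqrt M)$. Each occurrence of a variable in a clause occupies its own entry. We call the $2K$ rows and columns *lines*.

An *item* of a line assigns truth values $\pm1$ to its occupied entries and 0 to the others. A row item must satisfy the clauses of its row. A column item must give equal values to occurrences of the same variable. We add three families $F_1,F_2,F_3$ of $2K$ dummy items each.

Each scenario $s$ gives every item a score $x_s\in[-1,1]$. There are three kinds of scenario.

1. For $k\in\mathbb Z_K$ and $v\in\{\pm1\}^K$, an item $a$ of row $i$ scores $v_ia_{i+k}$, and an item $b$ of column $j$ scores $-v_{j-k}b_{j-k}$. Dummies score $-1$.
2. For each set $A$ of lines, an item scores $|A|/(2K)-1$ if its line is in $A$, and $|A|/(2K)$ otherwise. Dummies score $-1$.
3. For $k=1,2,3$, dummies in $F_k$ score $-1$, other dummies score $1$, and all other items score 0.

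Thus $|S|\le8^K$ for $K\ge2$. Let $x_s[Y]$ be the total score of a set $Y$ of items. A satisfying assignment yields a set $Y$ with one item per line and $x_s[Y]=0$ for all $s$.

Conversely, suppose that $|Y|=2K$ and $x_s[Y]\le\alpha K$ for all $s$. Adding the scenarios of kind 3 shows that $Y$ contains $D\le3\alpha K$ dummies. Let $A$ be the set of lines with no item in $Y$. The scenario for $A$ gives a total of at least $|A|-2D$, so $|A|\le7\alpha K$. Replacing $|A|$ items produces a set with one item per line and all totals at most $15\alpha K$.

By the scenarios of kind 1, the row and column items of this set disagree in at most $7.5\alpha K$ entries of each cyclic diagonal. The column items define an assignment, and every clause it violates contains a disagreement. It therefore violates at most $7.5\alpha K^2$ clauses. Fix a constant $\alpha\in(0,1)$ for which this is less than $\beta_0M$.

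Now represent the $k$th item by the two points $3k$ and $3k+1$. Give both demand $(3+x_s)/2$ in scenario $s$, and let $P=|I|-2K$. Every closed point costs at least 1, and every scenario has $2K$ dummies of score $-1$. Hence $z_s^*=2K$. Closing one point for each item of a $2K$-set $Y$ costs $3K+x_s[Y]/2$. A satisfiable formula thus gives regret $1/2$.

Suppose that $X$ has $P+k$ sites, where $0\le k\le\alpha K/8$. Take the items with a closed point, and add fillers to obtain a $2K$-set $Y$. An item with both points closed costs at least 4, which pays for itself and one filler. The other $k$ fillers cost at most 2 each. So
$$c_s(X)\ge3K+x_s[Y]/2-2k.$$
If every assignment violates at least $\beta_0M$ clauses, then $x_s[Y]>\alpha K$ for some $s$, and the regret exceeds $1/2+\alpha/8$. Smaller sets $X$ do no better.

Take $\epsilon_0=\alpha/24$. The construction has size and running time $2^{O(\sqrt M)}$, so an $n^{o(\log n)}$-time algorithm would contradict Gap-ETH. □

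### 3.4. Local Search Algorithm

We assume $\epsilon\le1/10$ and prove Theorem 1 with $1+O(\epsilon)$ in place of $1+\epsilon$. Put $\kappa=4\kappa_0$.

Under (G), a *cost function at* $v\in V$ is any function $g$ on $J$ with
$$d(v,j)\le g(j)\le\kappa d(v,j),\qquad|g(j)-g(j')|\le\kappa d(j,j').\tag{1}$$
Under (N), it is a function $d'(v,\cdot)$ with $d'\in\mathcal D$. Such functions also satisfy (1).

The first step is to control a customer's cost in all scenarios by a constant number of functions, which we call *gauges*.

**Lemma 2.** *There is a constant $k_0$ such that, for each customer $i$, one can compute in polynomial time cost functions $g_{is}$ $(s\in S)$ and $b_{i1},\dots,b_{ik_0}$ at $i$ with the following properties. First, $d_s(i,\cdot)\le g_{is}\le(1+\epsilon)d_s(i,\cdot)$. Second, for all nonempty $X,X'\subseteq J$,*
$$g_{is}(X')-g_{is}(X)\le\kappa\sum_k\big(b_{ik}(X')-b_{ik}(X)\big)^+.\tag{2}$$

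*Proof.* Under (N), take $g_{is}=d_s(i,\cdot)$ and one gauge for each metric in $\mathcal D$.

Under (G), choose in each annulus $\{j\in J:2^l\le d(i,j)<2^{l+1}\}$ a maximal subset with pairwise distances above $\epsilon2^l/(2\kappa)$. These subsets have bounded size. Their union $Z$ can therefore be split into classes $Z_1,\dots,Z_{k_0}$ such that, within a class, the distances to $i$ differ by factors greater than $2\kappa^2$. Define
$$g_{is}(j)=\min_{z\in Z\cup\{i\}}\big[d_s(i,z)+\kappa d(z,j)\big],\qquad b_{ik}(j)=\min_{z\in Z_k\cup\{i\}}\big[d(i,z)+\kappa d(z,j)\big].$$
These functions satisfy (1). The triangle inequality gives $g_{is}\ge d_s(i,\cdot)$. Taking $z$ within $\epsilon d(i,j)/(2\kappa)$ of $j$ gives $g_{is}\le(1+\epsilon)d_s(i,\cdot)\le\kappa d(i,\cdot)/2$.

To prove (2), write $g=g_{is}$, $D=d(i,X)$, and $D'=d(i,X')$. We may assume that $g(X')>g(X)$. If $D'\ge2\kappa D$, then every gauge increases by at least $D'-\kappa D\ge D'/2\ge g(X')/\kappa$, and (2) follows.

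Otherwise $0<D\le\kappa D'/2$ and $D'<2\kappa D$. Let $z$ attain $g(X)$. Then $d(i,z)+\kappa d(z,X)\le\kappa D/2$, which implies $D/2\le d(i,z)\le\kappa D/2$. Let $b$ be the gauge of the class of $z$, so that $b(X)\le g(X)$.

If $b(X')\ge g(X')$, then (2) holds. If not, the point $z'$ attaining $b(X')$ satisfies $D'/2\le d(i,z')\le\kappa D'/2$ by the same argument. The distances $d(i,z)$ and $d(i,z')$ are then within a factor $2\kappa^2$, so $z'=z$. Consequently
$$b(X')-b(X)\ge\kappa\big(d(z,X')-d(z,X)\big)\ge g(X')-g(X).\qquad\square$$

For each $X$, fix a set $X^i\subseteq X$ consisting of one minimizer of each gauge of $i$. Applying (2) with $X'=X^i$ shows that $X^i$ also contains a minimizer of every $g_{is}$.

For $t\in S_0$, let $y_t(X)$ be $c_t(X)/B_t$ with each $d_s(i,X)$ replaced by $g_{is}(X)$. Define
$$\bar h_i=\max\Big\{\max_s\frac{h_{is}}{B_s},\ \sum_s\frac{q_sh_{is}}{B_0}\Big\},\qquad e(X)=\sum_i\bar h_i\sum_kb_{ik}(X),\qquad\mu=\frac{\epsilon}{k_0\kappa(\Lambda+1)}.$$
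Suppose that a random set $O$ meets the budgets in expectation. Lemma 2, and Definition 1 with $u_i=\mathbb E\,d(i,O)$, give
$$\mathbb E\,y_t(O)\le1+\epsilon,\qquad\mathbb E\sum_i\bar h_id(i,O)\le\Lambda+1,\qquad\mu\,\mathbb E\,e(O)\le\epsilon.\tag{3}$$

Let $\eta=(\ln m)/\epsilon$. Our potential is
$$\Phi(X)=\frac1\eta\ln\sum_{t\in S_0}\exp(\eta y_t(X))+\mu e(X).$$
Let $\pi(X)$ be the probability vector proportional to $\exp(\eta y_t(X))$. The first term of $\Phi$ equals $\pi(X)\cdot y(X)$ plus $1/\eta$ times the entropy of $\pi(X)$. Hence
$$\max_ty_t(X)+\mu e(X)\le\Phi(X)\le\pi(X)\cdot y(X)+\mu e(X)+\epsilon.\tag{4}$$

The algorithm takes a set $J'\subseteq J$ and a number $P'\le|J'|$. The constants $\gamma$ and $r$ are fixed in Section 3.6.

**Algorithm 1 (LOCAL-SEARCH).**

0. Let $L$ be any set of $P'$ sites in $J'$.
1. If $\Phi(L)\le1$, return $L$.
2. Look for $X\subseteq J'$ with $|X|=P'$, $|X\triangle L|\le r$, and $\Phi(X)<(1-\gamma/|J|)\Phi(L)$. If one exists, set $L\leftarrow X$ and go to step 1. Otherwise return $L$.

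The initial potential is at most $2^{\mathrm{poly}(n)}$, so the running time is polynomial. It suffices to evaluate $\Phi$ to polynomially many bits. Doing so changes the tolerance in step 2 by at most a factor of 2 and the threshold in step 1 by at most $\epsilon$, which affects only the constants.

### 3.5. Simultaneous Exchanges

We next compare two solutions by a single family of small exchanges that works in every scenario. Lemma 3 handles one distance scale, and Proposition 1 combines the scales. These constructions are used only in the analysis.

**Lemma 3.** *For each $\lambda\in(0,1)$ there is a constant $w$ with the following property. For every $R>0$, there are sets $W_R(x)\subseteq V$ $(x\in V)$ of at most $w$ "hubs" such that (a) and (b) hold.*

*(a) Let $g$ be a cost function at $v$ with $g(j)\le R$. There are $z\in W_R(v)\cap W_R(j)$ and $d'\in\mathcal D$ such that every site $j'$ with $d'(z,j')\le d'(z,j)$ satisfies $g(j')\le g(j)+\lambda R$.*

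*(b) For each $\theta>0$ there is a constant $r_0\ge1/\theta$ for which the following holds. Let $U$ be a set of sites of diameter at most $R$, partitioned into sides $U^L$ and $U^O$. Then $U$ is covered by "pieces" of size at most $r_0$ and total size at most $(1+\theta)|U|$. Each $v\in V$ has a set $U^O(v)\subseteq U^O$ of at most $w|\mathcal D|$ sites. Whenever $g$ is a cost function at $v$, and $\ell\in U^L$ and $o\in U^O$ satisfy $g(\ell),g(o)\le R$, some piece contains sites $\ell'\in U^L$ and $o'\in U^O(v)$ with*
$$g(\ell')\le g(\ell)+\lambda R,\qquad g(o')\le g(o)+\lambda R.$$
*Under (G), the pieces can be taken to be disjoint.*

*Proof.* Put $\rho=\lambda R/(2\kappa)$.

(a) Under (G), take a maximal subset of $V$ with pairwise distances above $\rho$. Let $W_R(x)$ consist of its points within $2R$ of $x$. Choose $z$ within $\rho$ of $j$. Then $d(j,j')\le2\rho$, and (1) applies.

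Under (N), take the partition of Fact 2 and choose one hub in each part. Let $W_R(x)$ consist of the hubs of the parts weakly $R$-reachable from the part of $x$. If $g=d'(v,\cdot)$, a $d'$-shortest path from $v$ to $j$ has nominal length at most $R$. The earliest part in the order that this path meets is weakly $R$-reachable from both ends. Its hub $z$ is within $d'$-distance $\kappa\rho$ of the path. Hence $g(j')\le d'(v,z)+d'(z,j)\le g(j)+2\kappa\rho$.

(b) For each hub $z$, each $d'\in\mathcal D$, and each side, consider the sites $j$ on that side with $z\in W_R(j)$. If there are any, call a $d'$-nearest one to $z$ a *representative* of $z$. A hub has at most $2|\mathcal D|$ representatives. Let $U^O(v)$ consist of the representatives in $U^O$ of the hubs in $W_R(v)$.

Call two hubs *linked* if they lie in a common set $W_R(x)$; they may coincide. Form a graph $H$ on $U$ by joining representatives of linked hubs. By (a), suitable sites $\ell'$ and $o'$ exist and are adjacent in $H$. It therefore suffices to cover the vertices and edges of $H$ by pieces.

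Under (G), every hub with a representative lies in one ball of radius $3R$. So the number of representatives is bounded. Make them one piece, and make every other site a singleton piece.

Under (N), identify hubs with their parts. Two linked parts are joined by a walk of length at most $2R+\rho$ that meets no part preceding both of them. Hence, if a chain of $l$ links ends at its earliest part, that part is weakly $4lR$-reachable from the start of the chain.

Consider a $K_k$ minor of depth $t$ in $H$, with $k\ge2$. Every site in it is a representative. For each branch set $F$, let $Y_F$ be the earliest part represented by a site of $F$. Choose $F^*$ for which $Y_{F^*}$ is latest.

For any $F$, a path of at most $4t+1$ edges in $F^*\cup F$ joins a representative of $Y_{F^*}$ to a representative of $Y_F$. Parts represented by the same site are linked. The path thus gives a chain of at most $8t+3$ links from $Y_{F^*}$ to $Y_F$, in which $Y_F$ is earliest. So every $Y_F$ is weakly $4(8t+3)R$-reachable from $Y_{F^*}$. At most $2|\mathcal D|$ branch sets give the same part. By Fact 2, $k$ is bounded by a fixed polynomial in $t$.

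Apply Fact 3 with $l=\lceil N^a\rceil$ and $k=\lceil N^{1/4}\rceil$, for a sufficiently small constant $a>0$. It follows that every $N$-vertex subgraph of $H$ has a balanced separator of size $O(N^{1-a})$.

As in [11], split $H$ recursively, placing the separator on both sides, until all sets have size at most $r_0$. Every edge remains inside some set. For large $r_0$, a set of size $N>r_0$ is replaced by two sets of size at most $3N/4$ and total size $N(1+O(N^{-a}))$. The total size therefore grows by a factor of at most
$$\prod_{l\ge0}\Big(1+O\big(((4/3)^lr_0)^{-a}\big)\Big),$$
which is at most $1+\theta$ when $r_0$ is large enough. □

**Proposition 1.** *For every $\gamma\in(0,1)$ there is a constant $r$ with the following property. Let $L,O\subseteq J$ be nonempty with $|L|=|O|$, and put $\sigma(x)=d(x,L)+d(x,O)$. There are at most $2|J|$ sets $X_a\subseteq L\cup O$, and numbers $\xi_i\ge0$, such that:*

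*(i) $|X_a|=|L|$, $|X_a\triangle L|\le r$, and the sets $L\setminus X_a$ are pairwise disjoint;*

*(ii) for each customer $i$ and each $g$ among the $g_{is}$ and $b_{ik}$, some index $a$ satisfies $g(X_a)\le g(O)+\xi_i$, and every other index $a'$ satisfies $g(X_{a'})\le g(L)+\xi_i$;*

*(iii) $\sum_i\bar h_i\xi_i\le\gamma\sum_i\bar h_i\sigma(i)$.*

*Proof.* If $L=O$, take $X_1=L$ and $\xi=0$. Otherwise we give a random construction that always satisfies (i) and (ii) and has $\mathbb E\xi_i\le\gamma\sigma(i)$ for every $i$. Some outcome then satisfies (iii).

Put $\gamma_1=\gamma/(12\kappa)$. We will choose a large integer $K\ge\kappa/\gamma_1$. It determines $M=(K+4)2^K$, $\lambda=\gamma_1/(2M)$, and the constant $w$ of Lemma 3. We will then choose a small $\theta\le1/4$, which determines $r_0$.

*Step 1: Cells.* For a site of $L\cup O$, the value $\sigma$ is its distance to the other solution. Call a pair $\ell\in L\setminus O$, $o\in O\setminus L$ *tight* if
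$$d(\ell,o)\le2\min\{\sigma(\ell),\sigma(o)\}.$$
The two $\sigma$-values of a tight pair are within a factor of 2. Take a maximal matching of tight pairs. The *anchor* of a matched site is the $L$-end of its pair. An unmatched site of $L\triangle O$ is its own anchor.

Choose $u$ uniformly in $[0,K)$. Divide the anchors into bands according to the interval $[\sigma_0,2^K\sigma_0)$ that contains their $\sigma$-value, where $\sigma_0=2^{u+lK}$ and $l\in\mathbb Z$. Partition each band using Fact 1 with $\Delta=K2^K\sigma_0$, and place every site with its anchor. This divides $L\triangle O$ into *cells*. A cell has diameter at most $R=M\sigma_0$, and all its sites have $\sigma\ge\sigma_0/2$.

Apply Lemma 3(b) to each cell, with its own $R$. A cell with at most $r_0$ sites is *small*, and we use the cell itself as its only piece. The other cells are *large*.

*Step 2: Balanced exchanges.* In each large cell that meets $L$, mark one site of $L$ as *retained*. To *execute* a piece, open its sites of $O$, and close those of its sites of $L$ that are not retained and lie in no other piece. The *balance* of a piece is the number of sites opened minus the number closed.

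Since $|L|=|O|$, the sum $\omega$ of the balances arises only from overlaps and retained sites. Thus
$$0\le\omega\le\sum_{U\text{ large}}(\theta|U|+1)\le2\theta\sum_{U\text{ large}}|U|.$$
Call a site of $O\setminus L$ *spare* if it is unmatched or lies in a large cell. The two solutions have equally many unmatched sites. So the large cells contain at most twice as many sites as there are spare sites.

Choose $\omega$ spare sites uniformly at random and *omit* them, meaning that no piece opens them. Given the cells and pieces, each site is omitted with probability at most $4\theta$. The balances now have a nonpositive sum.

We group the pieces so that each group has at most $2r_0$ pieces and nonpositive balance. First add dummy balances of $+1$ to make the total zero. Order the balances so that all partial sums lie in $(-r_0,r_0]$, by taking a negative term exactly when the current sum is positive. Among any $2r_0+1$ consecutive partial sums, two are equal. So there is a nonempty block of at most $2r_0$ terms with sum zero. Remove it and repeat.

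Let $X_a$ result from executing the $a$th group, starting from $L$. Reopen closed sites until $|X_a|=|L|$; this can only help in (ii). Then (i) holds with $r=2r_0^2$.

*Step 3: Nearby open sites.* We claim that each $j\in L\cup O$ has a site $\hat o(j)\in O$, independent of the omissions, such that for all $a$,
$$d(j,X_a)\le\begin{cases}4\sigma(j)&\text{if }\hat o(j)\text{ is not omitted},\\(1+2M)\sigma(j)&\text{in any case.}\end{cases}\tag{5}$$
Sites of $L\cap O$ are always open. For a matched site $j$, we prove (5) with the smaller factors 3 and $2M$.

In a small cell, $j$ or its partner is always open, since neither is spare. In a large cell, the retained site is within $R\le2M\sigma(j)$ of $j$. Moreover, Lemma 3(b), applied to $g=d(j,\cdot)$ and the matched pair, gives sites $\ell'$ and $o'$ in one piece. Both are within $2\sigma(j)+\lambda R\le3\sigma(j)$ of $j$. If $\ell'$ is closed, that piece was executed, so $o'$ is open unless omitted. Take $\hat o(j)=o'$.

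For unmatched $j$, use induction on $\sigma(j)$. Let $j'$ be a nearest site of the other solution. Then $d(j,j')=\sigma(j)$ and $\sigma(j')\le\sigma(j)$. If $\sigma(j')<\sigma(j)/2$, the bound (5) for $j'$ implies it for $j$. Otherwise the pair $j,j'$ is tight, so $j'$ is matched by maximality. The smaller factors for $j'$ then imply (5) for $j$. In both cases take $\hat o(j)=\hat o(j')$.

*Step 4: The errors.* Fix a customer $i$. Every $g$ in (ii) has minimizers $\ell\in L^i$ and $o\in O^i$. For any pair $(\ell,o)\in L^i\times O^i$, (1) gives
$$\sigma(\ell),\ \sigma(o)\le d(\ell,o)\le\kappa\sigma(i).\tag{6}$$
Call the following sites *critical*: those in $O^i$; the sites $\hat o(j)$ for $j\in L^i\cup O^i$; and those in $U^O(i)$ for the cells $U$ that meet $L^i$. Let $\mathcal E_1$ be the event that a critical site is omitted. Then
$$\Pr(\mathcal E_1)\le4\theta k_0(3+w|\mathcal D|).$$

Let $\mathcal E_2$ be the event that some pair $(\ell,o)\in L^i\times O^i$ with $\sigma(\ell),\sigma(o)>\gamma_1\sigma(i)$ is split between two cells. The anchors of such a pair have $\sigma$-values within a factor $2\kappa/\gamma_1$, and they are at distance at most $3\kappa\sigma(i)$. If they share a band, then $2^K\sigma_0>\gamma_1\sigma(i)$. Therefore
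$$\Pr(\mathcal E_2)\le\frac{k_0^2}{K}\Big(\log_2\frac{2\kappa}{\gamma_1}+\frac{3\beta\kappa}{\gamma_1}\Big).$$

Define
$$\xi_i=\begin{cases}(1+2M)\kappa^2\sigma(i)&\text{on }\mathcal E_1,\\4\kappa^2\sigma(i)&\text{on }\mathcal E_2\setminus\mathcal E_1,\\4\kappa\gamma_1\sigma(i)&\text{otherwise.}\end{cases}$$
Choosing first $K$ large and then $\theta$ small gives $\mathbb E\xi_i\le\gamma\sigma(i)$.

It remains to check (ii). On $\mathcal E_1\cup\mathcal E_2$, (1), (5), and (6) give $g(X_a)\le\min\{g(\ell),g(o)\}+\xi_i$ for every $a$. If neither event occurs, there are three cases.

- Suppose that $\sigma(o)\le\gamma_1\sigma(i)$. By (5), every group has cost at most $g(o)+\xi_i$. Take $a$ to be the group that closes $\ell$, or any group if none does. All other groups leave $\ell$ open.
- Suppose that $\sigma(\ell)\le\gamma_1\sigma(i)<\sigma(o)$. By (5), every group has cost at most $g(\ell)+\xi_i$. Take $a$ to be a group that opens $o$.
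- Suppose that both values exceed $\gamma_1\sigma(i)$. Then $\ell$ and $o$ share a cell, and $\sigma_0\le\sigma(\ell)<2^K\sigma_0$. Hence $g(\ell),g(o)\le\kappa\sigma(i)\le R$ and $\lambda R\le\xi_i$. Take $a$ to be the group containing the piece given by Lemma 3(b). This group opens $o'$, and no other group closes $\ell'$. □

### 3.6. Performance Guarantee

Proposition 1 controls sums of changes, but $\Phi$ is nonlinear. It is nearly linear only for changes much smaller than $1/\eta$. We show that this is enough when no single site can greatly improve the comparison solution. Define
$$\mathrm{gain}(j,O)=\sum_i\bar h_i\sum_k\big((1-\gamma)b_{ik}(O)-b_{ik}(j)\big)^+.$$

**Lemma 4.** *Let $\gamma$ be a sufficiently small constant, take $r$ from Proposition 1, and put $\delta=\gamma/(\eta r)$. Suppose that Algorithm 1 returns $L$ with $\Phi(L)>1$. Let $O\subseteq J'$ satisfy $|O|=|L|$ and $\mathrm{gain}(j,O)\le\delta$ for all $j\in L$. Then*
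$$(1-\epsilon)\Phi(L)\le\pi(L)\cdot y(O)+2\mu e(O)+\epsilon.$$

*Proof.* Put $\pi=\pi(L)$, $\tau=\gamma\Phi(L)/|J|$, and $A=e(O)+\Phi(L)/\mu$. Then $A\ge e(O)+e(L)\ge\sum_i\bar h_i\sigma(i)$. In this proof, hidden constants depend only on $\kappa$, $k_0$, and $\mu$. In particular, they do not depend on $\gamma$ or $r$.

Take the sets $X_a$ from Proposition 1, and write $\Delta_aF=F(X_a)-F(L)$ for any set function $F$. The stopping rule gives $\Delta_a\Phi\ge-\tau$. Also $\sum_a\tau\le2\gamma A$.

For each $g$ in (ii), at most one index has $\Delta_ag>0$, because the closed sets are disjoint. Thus $\sum_a\Delta_ag\le g(O)-g(L)+2\xi_i$. The coefficients of customer $i$ in any $y_t$ sum to at most $\bar h_i$. By (iii),
$$\sum_a\Delta_ay_t\le y_t(O)-y_t(L)+2\gamma A,\qquad\sum_a\Delta_ae\le e(O)-e(L)+2k_0\gamma A.\tag{7}$$

Let
$$\mathrm{inc}_a=\sum_{i,k}\bar h_i(\Delta_ab_{ik})^+,\qquad\mathrm{dec}_a=\sum_{i,k}\bar h_i(-\Delta_ab_{ik})^+.$$
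Applying (2) in both directions gives
$$-\kappa\,\mathrm{dec}_a\le\Delta_ay_t\le\kappa\,\mathrm{inc}_a,\qquad\Delta_ae=\mathrm{inc}_a-\mathrm{dec}_a.\tag{8}$$

We first bound the increases. A gauge $b=b_{ik}$ increases only in the group that closes its chosen minimizer $\ell\in L^i$. By (ii), the increase is at most
$$(b(O)-b(\ell))^++\xi_i\le\big((1-\gamma)b(O)-b(\ell)\big)^++\gamma b(O)+\xi_i.$$
A group closes at most $r$ sites, each with gain at most $\delta$. Collect the weighted terms $\gamma b(O)+\xi_i$ belonging to group $a$ in a number $E_a$. Then
$$\mathrm{inc}_a\le\gamma/\eta+E_a,\qquad\sum_aE_a=O(\gamma A),\qquad\sum_a\mathrm{inc}_a=O(A).\tag{9}$$

The term $\mu e$ in the potential now bounds the decreases. By (8),
$$-\tau\le\Delta_a\Phi\le\kappa\,\mathrm{inc}_a+\mu(\mathrm{inc}_a-\mathrm{dec}_a),$$
so $\mathrm{dec}_a=O(\mathrm{inc}_a+\tau)$. Put $M_a=\max_t|\Delta_ay_t|$. By (8) and (9), $M_a\le\alpha_a+\beta_a$ for nonnegative numbers
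$$\alpha_a=O(\min\{\mathrm{inc}_a,\gamma/\eta\}),\qquad\beta_a=O(E_a+\tau).$$

The first term of $\Phi$ changes by $\eta^{-1}\ln\sum_t\pi_t\exp(\eta\Delta_ay_t)$. This exceeds $\pi\cdot\Delta_ay$ by at most $2M_a$. By Hoeffding's lemma, the excess is also at most $\eta M_a^2/2$. Use the second bound when $\alpha_a\ge\beta_a$ and the first otherwise. This gives
$$\Delta_a\Phi\le\pi\cdot\Delta_ay+\mu\Delta_ae+2\eta\alpha_a^2+4\beta_a.$$
We have $\eta\alpha_a^2=O(\gamma\,\mathrm{inc}_a)$. So by (9), the last two terms sum to $O(\gamma A)$.

Summing over $a$ and using (7) and the stopping rule, we obtain
$$\pi\cdot y(L)+\mu e(L)\le\pi\cdot y(O)+\mu e(O)+O(\gamma A).$$
Choose $\gamma$ so that the last term is at most $\epsilon\mu A=\epsilon\mu e(O)+\epsilon\Phi(L)$. The lemma follows from (4). □

Note that $1/\delta=O(\log m)$. The two parts of Theorem 1 correspond to two ways of making all gains small. We either add sites to the comparison solution or delete sites from the instance.

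*Proof of Theorem 1(a).* Run Algorithm 1 with $J'=J$ and $P'=\min\{|J|,\,P+\lceil1/(\mu\delta)\rceil\}$. If $P'=|J|$ or $\Phi(L)\le1$, then $L$ meets the budgets.

Otherwise, by (3), the support of the lottery contains a set $O$ with
$$\pi(L)\cdot y(O)+2\mu e(O)\le1+3\epsilon.$$
In particular, $e(O)\le1/\mu$. While some site has gain above $\delta$, add it to $O$. Each addition lowers $e(O)$ by more than $\delta$, so there are at most $1/(\mu\delta)$ additions. Then add arbitrary sites until $|O|=P'$.

Adding sites does not increase $y$, $e$, or any gain. Lemma 4 therefore gives, for all $t\in S_0$,
$$\frac{c_t(L)}{B_t}\le\Phi(L)\le\frac{1+4\epsilon}{1-\epsilon}.\qquad\square$$

*Proof of Theorem 1(b).* Let $O$ be a set of $P$ sites that meets the budgets. We show that deleting the sites in $O(\log m)$ balls, all disjoint from $O$, leaves only sites of gain at most $\delta$.

Use Lemma 3(a) with $\lambda=\gamma/(2\kappa)$, and let $w$ be the resulting constant. For each customer with $d(i,O)>0$, let $R_i$ be the power of two in $[\kappa d(i,O),2\kappa d(i,O))$. Define the *load* of a pair $(z,R)$ to be
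$$\sum\big\{\bar h_id(i,O):R_i=R,\ z\in W_R(i)\big\}.$$
By (3), the total load is at most $w(\Lambda+1)$.

Put $\nu=1+\log_2(4\kappa^2/\gamma)$ and $\delta'=\delta/(k_0\kappa\nu w)$. Call a pair *heavy* if its load exceeds $\delta'$. There are $O(\log m)$ heavy pairs. For each heavy $(z,R)$ and each $d'\in\mathcal D$, delete all sites $j$ with $d'(z,j)<d'(z,O)$. The set $J'$ of remaining sites contains $O$.

Fix $j\in J'$, and suppose that a gauge $b$ of customer $i$ has $b(j)<(1-\gamma)b(O)$. Then $d(i,O)>0$ and $b(j)\le R_i$. Take $z$ and $d'$ from Lemma 3(a). If $(z,R_i)$ were heavy, some site of $O$ would be at least as close to $z$ under $d'$ as $j$ is. That would give
$$b(O)\le b(j)+\lambda R_i\le b(j)+\gamma b(O),$$
a contradiction. So $i$ contributes to the load of a pair $(z,R_i)$ that is not heavy and has $z\in W_{R_i}(j)$.

By (1), we also have $\gamma d(i,O)/\kappa\le d(j,O)\le2\kappa d(i,O)$. For fixed $j$, this leaves at most $\nu$ values of $R_i$, and hence at most $\nu w$ such pairs. Customer $i$ contributes at most $k_0\kappa\bar h_id(i,O)$ to the gain. Thus $\mathrm{gain}(j,O)\le k_0\kappa\nu w\delta'=\delta$.

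Each deleted ball is specified by a center, a metric in $\mathcal D$, and a site on its boundary. Enumerate all $n^{O(\log m)}$ lists of at most the required number of balls. For each list that leaves at least $P$ sites, run Algorithm 1 with $P'=P$. Return the result of least potential. For the correct list, either $\Phi(L)\le1$, or Lemma 4 and (3) give $\Phi(L)\le(1+4\epsilon)/(1-\epsilon)$. □

## 4. The *p*-SUFLP

### 4.1. Formulation

Each site $j$ now has a fixed cost $f_j\ge0$, which is the same in all scenarios. Any nonempty set $X$ may be opened. The amount $\sum_{j\in X}f_j$ is added to every $c_t(X)$, including $c_0(X)$.

**Theorem 3.** *Assume either (G) with arbitrary fixed costs or (N) with equal fixed costs. Assume that the scenarios with finite budgets have bounded spread, and fix $\epsilon>0$. If some set meets the budgets, then a set meeting them within $1+\epsilon$ can be found in time $n^{O(\log m)}$.*

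### 4.2. Local Search Algorithm

*Proof of Theorem 3.* Suppose first that all fixed costs equal $f$. Apply Theorem 1(b) with transportation budgets $(1+\epsilon)B_t-fP$, for every $P$ that makes them all positive. For the correct $P$, the result meets the original budgets within $(1+\epsilon)^2$.

Now assume (G). Add $\sum_{j\in X}f_j/B_t$ to $y_t(X)$, and leave $e$ unchanged. Let $O$ meet the budgets; then (3) still holds. Put $\varphi_j=f_j/\min_tB_t$, so that $\sum_{j\in O}\varphi_j\le1$.

At most $1/\delta=O(\log m)$ sites of $O$ have $\varphi_j>\delta$. Enumerate this set together with the balls of Theorem 1(b). Keep its sites open throughout, and delete all other sites with $\varphi_j>\delta$. Run Algorithm 1 over nonempty sets, with no cardinality constraint. We check that Lemma 4 still applies.

In Proposition 1, the pieces are now disjoint. Retain no site, omit no site, and let $X_a$ result from executing the $a$th piece alone. The equality $|L|=|O|$ was used only for balancing, which is no longer needed. The first bound in (5) always holds, so each $X_a$ is nonempty, and Step 4 gives (ii) and (iii).

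The sets $X_a\triangle L$ partition $L\triangle O$. Hence the changes in fixed cost add up exactly, and (7) remains valid.

In Lemma 4, add $\sum_{j\in X_a\triangle L}\varphi_j$ to both $\mathrm{inc}_a$ and $\mathrm{dec}_a$. Then (8) remains valid. Each added amount is at most $r\delta=\gamma/\eta$, since all remaining sites with $\varphi_j>\delta$ lie in $L\cap O$. The added amounts total at most $\Phi(L)+1\le2A$. So (9) holds with $2\gamma/\eta$ in place of $\gamma/\eta$.

The rest of the proof is unchanged and gives $\Phi(L)\le(1+4\epsilon)/(1-\epsilon)$. Rescaling $\epsilon$ completes both cases. □

## 5. Detecting Infeasibility

We return to the $p$-SPMP. Theorem 1(b) is an infeasibility test with a prescribed tolerance. If its output fails to meet the budgets within $1+\epsilon$, then no set of $P$ sites meets them.

Part (a) concerns the Lagrangian bound obtained by dualizing the regret constraints:
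$$\mathcal L(p)=\sup_{\lambda\ge0}\ \min_{|X|=P}\Big[c_0(X)+\sum_s\lambda_s\big(c_s(X)-(1+p)z_s^*\big)\Big].$$
This is not the variable-splitting bound of [25], although it is at least as large as the bound from their LP relaxation. By linear programming duality, $\mathcal L(p)$ is the least expected cost of a lottery that satisfies the regret constraints in expectation. It is infinite if there is no such lottery. Otherwise it is at most the a priori bound $Q=(1+p)\sum_sq_sz_s^*$ of [25].

**Corollary 1.** *Assume (G) or (N) and bounded spread, and fix $\epsilon>0$. For finite $p$, a polynomial-time algorithm either correctly reports that $\mathcal L(p)=\infty$, so that the instance is infeasible, or returns a set $X$ of at most $P+O(\log m)$ sites with*
$$c_0(X)\le(1+\epsilon)\mathcal L(p),\qquad c_s(X)\le(1+\epsilon)(1+p)z_s^*\quad\text{for all }s.$$

*Proof.* Apply Theorem 1(a) with $B_0=(1+\epsilon)^k\sum_sq_sz_s^*$ for $k=0,1,\dots$, up to the first value that is at least $Q$. Return the first output that meets its budgets within $1+\epsilon$. If $\mathcal L(p)$ is finite, this happens for some $B_0\le(1+\epsilon)\mathcal L(p)$. Now rescale $\epsilon$. □

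The logarithm is needed here regardless of running time. Place $2K$ pairs of points on a line as in Theorem 2, and let $P=3K$. For each set of $K$ pairs, create a scenario with demand 2 on those pairs and demand 1 elsewhere. Then $z_s^*=K$ and $\log_2|S|\le2K$.

Closing one point in each of $K$ random pairs has expected cost $3K/2$ in every scenario, so $\mathcal L(1/2)$ is finite. However, any set of at most $P+K/8$ sites leaves at least $7K/8$ points closed. Some scenario gives that many closed points demand 2, so the regret is at least $3/4$.

This example shows one reason why relaxations weaken when $p$ is small: a lottery can hedge in a way that no single solution can. Corollary 1 shows that, under our assumptions, this advantage is worth only $O(\log m)$ facilities and a factor $1+\epsilon$.

## 6. The Minimax Regret Problem

Let $p^*$ be the least maximum relative regret of a solution.

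**Corollary 2.** *Assume (G) or (N) and bounded spread, and fix $\epsilon>0$. In time $n^{O(\log(|S|+1))}$ one can compute bounds $p_L\le p^*\le p_U$ with $1+p_U\le(1+\epsilon)(1+p_L)$, together with a set of exactly $P$ sites whose maximum regret is $p_U$. The analogous statement holds for the fixed-charge problem under the assumptions of Theorem 3.*

*Proof.* Try $1+p=(1+\epsilon)^k$ for $k=0,1,\dots$, using Theorem 1(b) or Theorem 3. Set $B_0=Q$, which makes the expected-cost budget redundant. Stop at the first success. Since $p^*\le2^{\mathrm{poly}(n)}$, there are polynomially many trials.

The returned solution has $1+p_U\le(1+\epsilon)^{k+1}$. If $k>0$, the preceding failure proves that $1+p^*>(1+\epsilon)^{k-1}$, and we take this value as $1+p_L$. If $k=0$, take $p_L=0$. Now rescale $\epsilon$. □

Suppose that all demands lie between 1 and $\alpha$ times a nominal vector. The nominal optimum then shows that $1+p^*\le\alpha\kappa_0$. For fixed $\alpha$, the interval $[p_L,p_U]$ can therefore be given any fixed additive width. By Theorem 2, under Gap-ETH the exponent for the $P$-median version is optimal up to a constant factor once this width is small enough.

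## 7. Conclusions

We have shown that, in doubling metrics and minor-free networks, bounded variation between scenarios makes the $p$-SPMP approximable to any fixed accuracy. A logarithmic number of extra facilities gives a polynomial-time scheme and nearly closes the Lagrangian duality gap. Without extra facilities, the logarithm moves into the exponent of the running time, and under Gap-ETH it cannot be removed.

The constants are very large, so the results concern the complexity of the problem and do not give a practical replacement for the algorithms of [25]. The cost limits are met only within $1+\epsilon$. Also, the test instances of [25] perturb each coordinate independently, which need not keep $\kappa_0$ bounded as the number of nodes grows.

Two questions remain for the $p$-SUFLP. We do not know whether Theorem 3 extends to networks with unequal fixed costs. Nor do we know whether its running time can be made polynomial, since the proof of Theorem 2 relies on the cardinality constraint.
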